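\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dint}{\textup{d}}
\newcommand{\bC}{\mathbf C}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bW}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\En}{\mathscr E_n}
\newcommand{\Icone}{\mathcal I_{\textup{cone}}}
\newcommand{\dL}{d_{\textup{L}}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Polynomial Weights on Euclidean and Matrix $p$-balls]{Polynomial Weights on Euclidean and Matrix $p$-balls:\\ the Critical Degree, and the Attainable Limit Laws for $p=2$}
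\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted $p$-radial distributions on $\ell_p^n$-balls and on $p$-balls of self-adjoint matrices are studied for weights that are non-negative homogeneous polynomials. It is asked how far a weight of given degree can move the empirical measure of the coordinates or eigenvalues. For $0<p<\infty$, weights whose degree is of smaller order than the dimension are shown to preserve large deviation principles whose speed is the dimension, and this order is optimal. The critical regime, where the degree is asymptotically $c$ times the dimension, is solved for $p=2$, for all such weights in the matrix case and for sums of squares in the Euclidean case. Up to reflection, the limits attainable under weighted cone measures are exactly the laws with second moment at most $1$ and with free, respectively classical, Fisher information at most $(1+c)^2$. For every other law the optimal exponential rate is determined.
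\end{abstract}

\maketitle

\section{Introduction}

The shape of a high-dimensional unit ball is reflected in the statistics of a typical point. After rescaling, the coordinates of a random point in the $\ell_p^n$-ball follow a generalized Gaussian law, while the eigenvalues of a random point in a matrix $p$-ball follow the Ullman law. Large deviations theory refines these statements by assigning an exponential cost to every other law.

The standard tool for such questions is the probabilistic representation of Schechtman and Zinn \cite{SZ}, which Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN} extended to $p$-radial distributions governed by a mixing measure $\bW$. A Sanov-type large deviation principle (LDP) was proved for Euclidean spheres by Ben Arous, Dembo and Guionnet \cite{BDG}, for $\ell_p^n$-spheres by Kim and Ramanan \cite{KR}, and for matrix $p$-balls by Kabluchko, Prochno and Th\"ale \cite{KPT}. Orlicz and Lorentz balls were treated later \cite{FP,MP}, and Kabluchko, Marynych and Prochno \cite{KMP} found new limit laws under the curvature measures of $\ell_p^n$-balls.

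Kaufmann and Th\"ale \cite{KT} joined the Euclidean and the matrix theory by introducing $p$-radial distributions with a homogeneous weight $f$. In their representation the radial part depends on $f$ only through its degree. Their LDPs concern the constant weight, of degree $0$, and the repulsion factors of random matrix theory, of degree about $n^2$. These lead to different limits and different speeds. This suggests asking what the degree says about the direction: \emph{how far can a weight of a given degree move the empirical measure?} Any function on the sphere has a homogeneous extension of any degree, so an algebraic restriction is needed. We consider non-negative homogeneous polynomials, a class that contains the complex and quaternionic eigenvalue repulsion factors.

In one variable, the question where a weighted polynomial can live was answered by Mhaskar and Saff \cite{MS}. In high dimensions, concentration on a spherical cap is governed by the extreme zeros of Gegenbauer polynomials, which appear in the work of Kabatiansky and Levenshtein \cite{KL}. The closest result known to us is due to Polyanskiy and Samorodnitsky \cite{PS}. They found the smallest exponential size of a subset of the discrete cube on which a polynomial of linear degree can concentrate, together with a Euclidean analogue; see also Weinberger \cite{We}. There, only the size of the set is prescribed, whereas we prescribe the whole empirical measure. Degree bounds for gradients are the subject of the Gaussian Bernstein--Markov inequalities \cite{EI,CCLZ}. Their elementary $L^2$ case, combined with the semicontinuity of Fisher information as in Hauray and Mischler \cite{HM}, already points to the necessary condition below for squares on $\R^n$. It does not give sufficiency, exponential rates, or a bound for general non-negative polynomials.

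We obtain three results, for $\R^n$ and for spaces of self-adjoint matrices. Section \ref{sec:small} shows, for $0<p<\infty$ and arbitrary mixing measures, that weights whose degree is of smaller order than the dimension do not affect LDPs whose speed is the dimension. It also shows that a degree of $c$ times the dimension can change the limit, however small $c>0$ is. The other two results concern this critical regime for $p=2$. They cover all polynomial weights on matrix spaces, without any invariance assumption, and sums of squares on $\R^n$. Section \ref{sec:critical} determines, for every law $\mu$, the best exponential rate at which a weighted cone measure can produce an empirical measure close to $\mu$. The answer is an explicit transform of the cost for Brownian particles, or Dyson Brownian particles, to return to $\mu$. Section \ref{sec:limits} deduces that, up to reflection, $\mu$ can be made the limit exactly if
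$$
m_2(\mu)\le1\qquad\text{and}\qquad J(\mu)\le(1+c)^2 .
$$
Here $m_2$ is the second moment, and $J$ is the Fisher information for $\R^n$ and Voiculescu's free Fisher information for matrices. We do not determine the attainable laws for $p\neq2$. The material needed for the proofs is gathered in Section \ref{sec:prelim}.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation and weighted distributions}
For $\beta\in\{1,2,4\}$ let $\En$ be the Euclidean space of self-adjoint $(n\times n)$-matrices with real, complex or quaternionic entries, and let $\lambda(x)$ be the vector of ordered eigenvalues of $x\in\En$. For $\beta=0$ let $\En=\R^n$ and $\lambda(x)=x$. The dimension $D$ and the speed $N$ are
$$
D:=n+\frac{\beta n(n-1)}2,\qquad N:=\begin{cases}n&:\beta=0\\ \beta n^2/2&:\beta>0,\end{cases}
$$
so that $D/N\to1$. For $0<p<\infty$ we put
$$
\|x\|_p:=\|\lambda(x)\|_p,\qquad L(x):=\frac1n\sum_{i=1}^n\delta_{n^{1/p}\lambda_i(x)} .
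$$
The space $\mathcal M(\R)$ of probability measures carries the L\'evy metric $\dL$, with open balls $B(\mu,\delta)$. We write $m_p(\mu)$ for the $p$-th absolute moment and $\check\mu$ for the reflection of $\mu$.

The function $\|\cdot\|_p^{\min\{p,1\}}$ is subadditive \cite[Chapter IV]{Bh}. Moreover,
\begin{equation}\label{eq:Levy}
\dL(L(x),L(y))\le\|x-y\|_p^{p/(p+1)} .
\end{equation}
Indeed, if $\varepsilon$ is the right-hand side, at most $\varepsilon n$ eigenvalues of $n^{1/p}(x-y)$ exceed $\varepsilon$ in modulus, and Weyl's inequalities apply. Quaternionic matrices are regarded here as complex matrices of twice the size.

A \emph{polynomial weight} of degree $m$ is a non-negative homogeneous polynomial $f\not\equiv0$ of degree $m$ on the real vector space $\En$. Let $X$ have the law $\bN_f$ with density proportional to $f(x)e^{-\|x\|_p^p}$. Independently, let $W$ have a law $\bW$ on $[0,\infty)$. We denote by $\bP_{n,p,\bW,f}$ the law of
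$$
\frac{X}{(\|X\|_p^p+W)^{1/p}} .
$$
For $\beta=0$ this is the weighted $p$-radial distribution of \cite[Theorem 3.3]{KT}. For $\beta>0$ and $f\equiv1$ it is the matrix distribution of \cite[Theorem 4.1]{KT}. The choice $\bW=\delta_0$ gives the weighted cone measure $\bC_{n,p,f}$, and the standard exponential law gives the weighted uniform distribution. By polar integration, $\|X\|_p^p$ is gamma distributed with shape $(D+m)/p$ and rate $1$.

\subsection{Polynomials on Euclidean spheres}
Let $G$ be a homogeneous polynomial of degree $k$ on $\R^j$, and let $\varsigma$ be the uniform distribution on the unit sphere. Then Nikolskii's inequality
\begin{equation}\label{eq:Nik}
\max_{\|x\|_2=1}|G(x)|^u\le\binom{k+j-1}{k}\int|G|^u\,\dint\varsigma,\qquad0<u\le2,
\end{equation}
holds. For $u=2$ this is because the reproducing kernel of the space of such polynomials is constant on the diagonal. The general case follows from $G^2\le|G|^u\max|G|^{2-u}$.

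Next, let $P$ be a polynomial of degree at most $d$ on $\En$, not identically zero on the Euclidean unit sphere. On that sphere, its even and odd parts agree with homogeneous polynomials $P_d$ and $P_{d-1}$ of degrees $d$ and $d-1$, in some order. Hence $P^\sharp:=P_d^2+\|\cdot\|_2^2P_{d-1}^2$ is a polynomial weight of degree $2d$ and a sum of squares, and
\begin{equation}\label{eq:sharp}
P^\sharp(x)=\tfrac12\big(P(x)^2+P(-x)^2\big),\qquad\|x\|_2=1 .
\end{equation}

\subsection{Background on large deviations}
We use two general facts about probability measures $\bP_n$ on a compact metric space. First, they satisfy an LDP with speed $N$ and rate function $\mathcal I$ if and only if, at every point $\mu$,
\begin{equation}\label{eq:local}
\lim_{\delta\to0}\liminf_{n\to\infty}\frac1N\log\bP_n(B(\mu,\delta))=\lim_{\delta\to0}\limsup_{n\to\infty}\frac1N\log\bP_n(B(\mu,\delta))=-\mathcal I(\mu).
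\end{equation}
Second, every subsequence has a further subsequence that satisfies an LDP. See \cite[Section 4.1]{DZ} for both. Note that $L$ maps the unit $p$-ball into the compact set $\{m_p\le1\}$.

Under $\bC_{n,p,1}$ the measure $L$ converges in probability to a generalized Gaussian law if $\beta=0$ \cite{SZ}, and to an Ullman law if $\beta>0$ \cite[Corollary 1.4]{KPT}. The Ullman density is bounded away from zero near the origin. For $p=2$ we need the corresponding LDP from \cite{BDG,KR} and \cite[Theorem 1.1]{KPT}. Throughout, $\rho$ denotes the density of $\mu$, and an expression involving $\rho$ is $+\infty$ if there is none.

\begin{proposition}\label{prop:cone}
Under $\bC_{n,2,1}$ the measure $L$ satisfies an LDP with speed $N$ and rate function
$$
\Icone(\mu)=\begin{cases}\int\rho\log\rho+\frac12\log(2\pi e)&:m_2(\mu)\le1,\ \beta=0\\[2pt]
-\iint\log|x-y|\,\mu(\dint x)\mu(\dint y)-\frac14&:m_2(\mu)\le1,\ \beta>0\\[2pt]
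+\infty&:\text{otherwise.}\end{cases}
$$
\end{proposition}

\subsection{Fisher information and return costs}
For $\beta=0$ let $J$ be the Fisher information,
\begin{equation}\label{eq:Fisher}
J(\mu):=4\int\big((\sqrt\rho)'\big)^2=4\sup_v\Big[-\int(v'+v^2)\,\dint\mu\Big],
\end{equation}
where $v$ may range over $C_c^\infty(\R)$ or over $C_b^1(\R)$. Let $g_t$ be the centered Gaussian density of variance $t$, and let $H$ denote relative entropy. The \emph{return cost} is
\begin{equation}\label{eq:S0}
S_\mu(t):=\inf_\gamma H\big(\gamma\,\|\,\mu(\dint x)g_t(y-x)\dint y\big)=\sup_{\varphi\in C_b(\R)}\int\big(\varphi-\log(g_t*e^\varphi)\big)\,\dint\mu ,
\end{equation}
where $\gamma$ ranges over the couplings of $\mu$ with itself. This is the cost of the Schr\"odinger bridge from $\mu$ to $\mu$ \cite{Le}. The second expression is due to Donsker and Varadhan \cite{DV}.

For $\beta>0$ let $J(\mu):=\frac{4\pi^2}3\int\rho^3$ be the free Fisher information \cite{Vo}, and put
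\begin{equation}\label{eq:S1}
S_\mu(t):=\inf\int_0^t\Big[\frac12\int v_s^2\,\dint\mu_s+\frac18J(\mu_s)\Big]\dint s .
\end{equation}
The infimum is over weakly continuous paths with $\mu_0=\mu_t=\mu$ that solve $\partial_s\mu_s+\partial_x(v_s\mu_s)=0$ in the sense of distributions. This is Matytsin's action \cite{Ma,GZ}. None of $\Icone$, $J$ and $S_\mu$ depends on the value of $\beta>0$.

\subsection{Harmonic polynomials and Dyson Brownian motion}\label{subsec:Dyson}
In this subsection $p=2$. We also allow the auxiliary value $\beta=8$, with $D$ and $N$ defined by the same formulas. Let $\mathscr C:=\R^n$ if $\beta=0$ and $\mathscr C:=\{x\in\R^n:x_1<\dots<x_n\}$ otherwise. For $x\in\mathscr C$ we write $L(x)=\frac1n\sum_i\delta_{\sqrt n x_i}$. If $\beta>0$, a \emph{polynomial on $\mathscr C$} always means a symmetric one. For $\beta\in\{1,2,4\}$, its composition with $\lambda$ is a polynomial of the same degree on $\En$.

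Put $\Delta_\beta(x):=\prod_{i<j}|x_i-x_j|^\beta$. Let $\sigma$ be the probability measure on $\{\theta\in\mathscr C:\|\theta\|_2=1\}$ with density proportional to $\Delta_\beta$. For $\beta\le4$ it is the law of $\lambda$ under $\bC_{n,2,1}$, by Weyl's integration formula \cite[Section 4.1]{AGZ}. The measure $\omega:=r^{D-1}\dint r\,\sigma(\dint\theta)$ on $\mathscr C$ is a multiple of $\Delta_\beta(x)\dint x$. Consider the operator
$$
\mathcal L:=\sum_i\partial_i^2+\beta\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j},
$$
and let $\mathscr Y_k$ be the space of homogeneous polynomials $h$ of degree $k$ on $\mathscr C$ with $\mathcal Lh=0$. Then $L^2(\sigma)$ is the orthogonal sum of the $\mathscr Y_k$, and $\mathscr Y_0\oplus\dots\oplus\mathscr Y_d$ consists of the restrictions of the polynomials of degree at most $d$ \cite[Chapter 7]{DX}. We denote the corresponding projections by $\Pi_k$ and $\Pi_{\le d}$.

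Let $(\xi_t)$ be the diffusion in $\mathscr C$ with generator $\mathcal L/(2N)$. It is a Brownian motion if $\beta=0$ and a Dyson Brownian motion otherwise \cite[Section 4.3]{AGZ}. Its semigroup $T_t$ is self-adjoint on $L^2(\omega)$, and positive semi-definite because $T_t=T_{t/2}^2$. For $h\in\mathscr Y_k$ and $r=\|x\|_2$ one has
$$
\mathcal L\big(h(x)g(r)\big)=h(x)\Big(g''(r)+\frac{D+2k-1}rg'(r)\Big).
$$
Thus $T_t$ acts on the radial factor as the Bessel semigroup of dimension $D+2k$ at time $t/N$. Inserting the Bessel transition density gives, for bounded $\chi$ with compact support in $(0,\infty)$,
\begin{equation}\label{eq:Hecke}
T_t(\chi\otimes h)(s\theta)=h(\theta)\,\frac Nt\int_0^\infty\chi(r)\,(rs)^{1-\frac D2}e^{-\frac{N(r^2+s^2)}{2t}}I_{k+\frac D2-1}\Big(\frac{Nrs}t\Big)r^{D-1}\dint r .
\end{equation}
Here $(\chi\otimes h)(r\theta):=\chi(r)h(\theta)$, and $I_\nu$ is the modified Bessel function.

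\begin{proposition}\label{prop:return}
Let $\beta\in\{0,1,2,4,8\}$, $t>0$ and $\Icone(\mu)<\infty$. Let $x^{(n)}\in\mathscr C$ have bounded Euclidean norms and satisfy $L(x^{(n)})\to\mu$. If $\xi_0=x^{(n)}$, then $L(\xi_t)$ satisfies an LDP with speed $N$ whose rate function has the value $S_\mu(t)$ at $\mu$.
\end{proposition}

\begin{proof}
For $\beta=0$ this is Sanov's theorem for independent particles with converging initial empirical measures \cite[Theorem 3.5]{DG}. Its rate at $\mu$ is the supremum in \eqref{eq:S0}.

For $\beta\ge1$ we use the LDP of Guionnet and Huang \cite[Theorem 3.1 and Proposition 3.2]{GH}. In our normalization it states the following. If $L(x^{(n)})\to\mu$ in the $2$-Wasserstein distance, then the path $(L(\xi_s))_{s\le t}$ satisfies an LDP with speed $N$ and a good rate function. On paths from $\mu$ to $\mu$ of finite rate, this rate is the action in \eqref{eq:S1}. Conversely, finite action implies finite rate, by the Cauchy--Schwarz inequality in \cite[(3.2)]{GH} and the $L^3$-boundedness of the Hilbert transform. The contraction principle now gives the claim for such initial data.

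In general, choose $\tilde x^{(n)}\in\mathscr C$ with $L(\tilde x^{(n)})\to\mu$ in the $2$-Wasserstein distance, and drive both processes by the same Brownian motion. The difference $z=\xi-\tilde\xi$ solves
$$
\dot z_i=\sum_{j\ne i}c_{ij}(z_j-z_i),\qquad c_{ij}=c_{ji}=\frac{\beta}{2N(\xi_i-\xi_j)(\tilde\xi_i-\tilde\xi_j)}>0,
$$
so $\sum_i|z_i|$ does not increase. Hence the $1$-Wasserstein distance of $L(\xi_t)$ and $L(\tilde\xi_t)$ is at most its initial value. That value tends to zero, since the second moments are bounded. The two sequences are therefore exponentially equivalent.
\end{proof}

\section{Weights of small degree on Euclidean and matrix $p$-balls}\label{sec:small}

We begin by locating the order of the degree at which a weight starts to matter.

\begin{thm}\label{thm:small}
Let $0<p<\infty$ and $\beta\in\{0,1,2,4\}$.
\begin{itemize}
\item[(i)] Let $\bW_n$ be arbitrary probability measures on $[0,\infty)$, and let $f_n$ be polynomial weights of degree $o(N)$. Then $L$ satisfies an LDP with speed $N$ under $\bP_{n,p,\bW_n,f_n}$ if and only if it does so under $\bP_{n,p,\bW_n,1}$, and the rate functions coincide.
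\item[(ii)] For every $c>0$ there are squares $f_n$ of homogeneous polynomials, with $\deg f_n\le cN$, such that under $\bC_{n,p,f_n}$ the measure $L$ does not converge in probability to its limit under $\bC_{n,p,1}$.
\end{itemize}
\end{thm}

The main point in (i) is that the weight cannot be exponentially small throughout a neighborhood of a rare event. We see this by restricting it to short segments, as in proofs of Remez-type inequalities, compare \cite{CW}.

\begin{proof}
(i) Write $f=f_n$ and $m=\deg f$. Normalize $f$ so that its maximum on $\{\|x\|_p^p=N\}$ equals $1$, and let $x^*$ be a point where it is attained. Put
$$
Z:=\int f\,\dint\bN_1,\qquad G_K:=\{N/K\le\|x\|_p^p\le KN\},\qquad\Phi_w(x):=\frac x{(\|x\|_p^p+w)^{1/p}} .
$$
By the gamma distribution of $\|X\|_p^p$, for large $n$ both $\bN_1$ and $\bN_f$ give mass at most $e^{-C_KN}$ to the complement of $G_K$, where $C_K\to\infty$ as $K\to\infty$. Fix $\mu$ and abbreviate $P_f(\delta):=\bP_{n,p,\bW_n,f}(L\in B(\mu,\delta))$. From $f(x)\le(\|x\|_p^p/N)^{m/p}$ we get
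\begin{equation}\label{eq:smallup}
Z\le N^{-m/p}\,\frac{\Gamma((D+m)/p)}{\Gamma(D/p)}=e^{o(N)},\qquad P_f(\delta)\le\frac{K^{m/p}}ZP_1(\delta)+e^{-C_KN}.
\end{equation}

For each $y\in\En$ the polynomial $t\mapsto f(y+tx^*)$ is monic of degree $m$. The mean of $\log|t-z|$ over $t\in[0,\eta]$ is at least $\log(\eta/2e)$ for every complex $z$. Factorization and Jensen's inequality thus give
\begin{equation}\label{eq:Remez}
\frac1\eta\int_0^\eta f(y+tx^*)\,\dint t\ge\Big(\frac\eta{2e}\Big)^m .
\end{equation}
Fix $\varepsilon,\delta>0$ and $K>1$. By subadditivity and \eqref{eq:Levy} there is an $\eta>0$, independent of $n$, such that for all $y\in G_K$, $t\in[0,\eta]$ and $w\ge0$,
$$
\big|\|y+tx^*\|_p^p-\|y\|_p^p\big|\le\varepsilon N,\qquad\dL\big(L(\Phi_w(y+tx^*)),L(\Phi_w(y))\big)<\delta .
$$
In the integral of $f$ over $\{L\circ\Phi_w\in B(\mu,2\delta)\}$ with respect to $\bN_1$, substitute $x=y+tx^*$. Keep only those $y\in G_K$ with $L(\Phi_w(y))\in B(\mu,\delta)$, and average over $t\in[0,\eta]$. Using \eqref{eq:Remez} and integrating with respect to $\bW_n(\dint w)$, we obtain
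\begin{equation}\label{eq:smalllow}
Z\,P_f(2\delta)\ge e^{-\varepsilon N}\Big(\frac\eta{2e}\Big)^m\big(P_1(\delta)-e^{-C_KN}\big).
\end{equation}
For $\delta=2$ both probabilities equal $1$. Since $\varepsilon$ is arbitrary, this shows that $Z=e^{o(N)}$. Now take exponential rates in \eqref{eq:smallup} and \eqref{eq:smalllow}, and let $\varepsilon\to0$, $K\to\infty$ and finally $\delta\to0$. Each of the two double limits in \eqref{eq:local} then has the same value for $P_f$ as for $P_1$. This proves (i).

(ii) Let $k:=\lfloor n\min\{c,1\}/4\rfloor$. For $\beta=0$ take $f_n(x)=(x_1\cdots x_k)^2$. The coordinates of $X$ are independent. By the law of large numbers, $L$ converges to a law with density proportional to $(1+Cs^2)e^{-C'|s|^p}$ for some $C,C'>0$. This is not the unweighted limit.

For $\beta>0$ take $f_n=(\lambda_1\cdots\lambda_n)^{2k}$, of degree $m=2kn\le cN$. The unordered eigenvalues $Y_i$ of $X$ have density proportional to $\Delta_\beta(y)e^{-\|y\|_p^p}\prod_iy_i^{2k}$, which vanishes on the coordinate hyperplanes. Apply $\sum_i\sgn(y_i)\partial_i$ to this density and integrate. The result is zero and the contribution of $\Delta_\beta$ is non-negative, so
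$$
2k\,\E\sum_i|Y_i|^{-1}\le p\,\E\sum_i|Y_i|^{p-1}\le k\,\E\sum_i|Y_i|^{-1}+(p/k)^{1/p}(D+m).
$$
In the last step we distinguished whether or not $|Y_i|^p\le k/p$. Hence $\E\sum_i|Y_i|^{-1}=O(n^{1-1/p})$. Since $\|X\|_p$ is of order $n^{2/p}$, the integral $\int|s|^{-1}L(\dint s)$ is bounded in probability under $\bC_{n,p,f_n}$. This functional is lower semi-continuous and infinite at the Ullman law, which proves (ii).
\end{proof}

\section{Weights of critical degree: large deviations for $p=2$}\label{sec:critical}

From now on $p=2$. For $\beta>0$ we call every polynomial weight \emph{admissible}. For $\beta=0$ we call a polynomial weight admissible if it is a sum of squares of polynomials. Define
$$
\ell(b,t):=\int_0^b\arsinh(ut)\,\dint u=b\arsinh(bt)-\frac{\sqrt{1+b^2t^2}-1}t,\qquad b,t>0 .
$$

\begin{thm}\label{thm:rate}
Let $p=2$, $\beta\in\{0,1,2,4\}$, $c>0$ and $\mu\in\mathcal M(\R)$. Let $M_n(\delta)$ be the supremum of $\bC_{n,2,f}(L\in B(\mu,\delta))$ over all admissible weights $f$ of degree at most $cN$. Then
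$$
\lim_{\delta\to0}\liminf_{n\to\infty}\frac1N\log M_n(\delta)=\lim_{\delta\to0}\limsup_{n\to\infty}\frac1N\log M_n(\delta)=-\mathcal I_c(\mu),
$$
where
$$
\mathcal I_c(\mu):=\begin{cases}\displaystyle\sup_{t>0}\Big[S_\mu(t)-\ell\Big(\frac{1+c}2,t\Big)\Big]&:\Icone(\mu)<\infty\\[6pt] +\infty&:\text{otherwise.}\end{cases}
$$
For $\beta>0$ the limits are the same if only sums of squares are allowed.
\end{thm}

\begin{rmk}\label{rmk:rate}
The optimal weight depends on $\mu$, so $\mathcal I_c$ is an envelope of rates. The choice $f\equiv1$ and \eqref{eq:Nik} on $\En$ show that
\begin{equation}\label{eq:crude}
1\le\frac{M_n(\delta)}{\bC_{n,2,1}(L\in B(\mu,\delta))}\le e^{N((1+c)\log(1+c)-c\log c)+o(N)}
\end{equation}
whenever the denominator is positive. Otherwise $M_n(\delta)=0$. This settles the case $\Icone(\mu)=\infty$. Together with the theorem, it also gives $\mathcal I_c\to\Icone$ as $c\to0$.
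\end{rmk}

The proof compares the projection onto polynomials of low degree with the semigroup $T_t$. Such a comparison is also the starting point of the uncertainty principle in \cite{PS}, and it yields the upper bound for squares. General matrix weights are reduced to squares by doubling $\beta$. For the lower bound we recover the harmonic expansion of the indicator of $\{L\approx\mu\}$ from the function $S_\mu$, in the manner of the G\"artner--Ellis theorem, and then truncate this expansion.

For the rest of the section we fix $\mu$ with $\Icone(\mu)<\infty$ and use the notation of Section \ref{subsec:Dyson}. Let $\chi$ be the indicator of $[1-1/n,1]$, and put $z_n:=\int\chi(r)r^{D-1}\dint r=e^{o(N)}$. Then $Vg:=z_n^{-1/2}\chi\otimes g$ is an isometry from $L^2(\sigma)$ into $L^2(\omega)$. We set $Q_t:=V^*T_tV$.

\begin{lemma}\label{lem:eigen}
Let $\beta\in\{0,1,2,4,8\}$ and $n\ge2$. The operator $Q_t$ acts on $\mathscr Y_k$ as multiplication by a number $q_k(t)>0$, which decreases in $k$. If $\frac12+\frac kN\to b<\infty$, then $\frac1N\log q_k(t)\to-\ell(b,t)$.
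\end{lemma}

\begin{proof}
By \eqref{eq:Hecke},
$$
q_k(t)=\frac N{tz_n}\iint\chi(r)\chi(s)(rs)^{\frac D2}e^{-\frac{N(r^2+s^2)}{2t}}I_{k+\frac D2-1}\Big(\frac{Nrs}t\Big)\dint r\,\dint s .
$$
For $y>0$ the function $I_\nu(y)$ is positive and decreases in $\nu\ge0$. If $\nu/N\to b>0$ and $y/N\to1/t$, then $\frac1N\log I_\nu(y)\to\sqrt{b^2+t^{-2}}-b\arsinh(bt)$. See \cite[\S10.37 and (10.41.3)]{DLMF}. All claims follow.
\end{proof}

For a sequence $\delta_n\to0$ put $A_n:=\{\theta\in\mathscr C:\|\theta\|_2=1,\ L(\theta)\in B(\mu,\delta_n)\}$. We call $(\delta_n)$ \emph{slow} if $\sigma(A_n)=e^{-N\Icone(\mu)+o(N)}$. For $\beta\le4$, slow sequences exist by Proposition \ref{prop:cone}.

\begin{lemma}\label{lem:return}
Let $t>0$ and $\delta_n\to0$.
\begin{itemize}
\item[(i)] For $\beta\in\{0,1,2,4,8\}$ we have $\limsup\frac1N\log\|\one_{A_n}Q_t\one_{A_n}\|\le-S_\mu(t)$, where the norm is the operator norm on $L^2(\sigma)$.
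\item[(ii)] We have $S_\mu(t)\le\Icone(\mu)+\ell(\frac12,t)$.
\item[(iii)] If $\beta\le4$ and $(\delta_n)$ is slow, then $\langle\one_{A_n},Q_t\one_{A_n}\rangle=\sigma(A_n)\,e^{-NS_\mu(t)+o(N)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $R\ge1$ and $\delta_n'\to0$ let $K_n:=\{x\in\mathscr C:\|x\|_2\le R,\ L(x)\in B(\mu,\delta_n')\}$. By Schur's test, $\|\one_{K_n}T_t\one_{K_n}\|\le\sup_{x\in K_n}\Pro_x(\xi_t\in K_n)$. Applying Proposition \ref{prop:return} to almost maximizing starting points gives
\begin{equation}\label{eq:Schur}
\limsup_{n\to\infty}\frac1N\log\|\one_{K_n}T_t\one_{K_n}\|\le-S_\mu(t).
\end{equation}
By \eqref{eq:Levy}, the set $\hat A_n:=[1-1/n,1]\,A_n$ lies in $K_n$ if $\delta_n'=\delta_n+n^{-2/3}$. This proves (i). For (ii), take a slow sequence and combine (i) with $\langle\one_{A_n},Q_t\one_{A_n}\rangle\ge q_0(t)\sigma(A_n)^2$ and Lemma \ref{lem:eigen}.

Only the lower bound in (iii) remains. We first claim that
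\begin{equation}\label{eq:volume}
\omega(K_n)\le e^{-N\Icone(\mu)+o(N)}=\omega(\hat A_n)\,e^{o(N)} .
\end{equation}
Indeed, $\omega(K_n)\le R\sup_{0<r\le R}r^{D-1}\sigma(\theta:r\theta\in K_n)$. Take almost maximizing radii $r_n$ and a subsequence along which $r_n\to r$. If $r=0$, the exponential rate is $-\infty$. Otherwise, let $\mu'$ be the image of $\mu$ under $s\mapsto s/r$. By Proposition \ref{prop:cone} the rate is at most $\log r-\Icone(\mu')$. The formula for $\Icone$ shows that $\Icone(\mu')\ge\Icone(\mu)+\log r$, and \eqref{eq:volume} follows.

Now apply the lower bound of Proposition \ref{prop:return} to almost minimizing starting points in $\hat A_n$. If $\delta_n'\to0$ slowly enough, it gives
$$
\inf_{x\in\hat A_n}\Pro_x\big(L(\xi_t)\in B(\mu,\delta_n')\big)\ge e^{-NS_\mu(t)+o(N)} .
$$
The variable $\|\xi_t\|_2$ is distributed as the norm of a $D$-dimensional Brownian motion at time $t/N$, started in the unit ball. We can thus choose $R$ such that $\Pro_x(\|\xi_t\|_2>R)\le e^{-N(S_\mu(t)+1)}$ for all $x\in\hat A_n$ and large $n$. With these choices, the Cauchy--Schwarz inequality for $T_t$ yields
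$$
\omega(\hat A_n)^2e^{-2NS_\mu(t)+o(N)}\le\langle\one_{\hat A_n},T_t\one_{K_n}\rangle^2\le\langle\one_{\hat A_n},T_t\one_{\hat A_n}\rangle\,\langle\one_{K_n},T_t\one_{K_n}\rangle .
$$
By \eqref{eq:Schur} and \eqref{eq:volume} the last factor is at most $\omega(\hat A_n)e^{-NS_\mu(t)+o(N)}$. As $\one_{\hat A_n}=z_n^{1/2}V\one_{A_n}$, this proves (iii).
\end{proof}

The next lemma collects the properties of the return cost that we need. For $\beta=0$, part (ii) goes back to \cite{DV}.

\begin{lemma}\label{lem:S}
\textup{(i)} The function $S_\mu$ is continuously differentiable on $(0,\infty)$.

\textup{(ii)} We have $0\le S_\mu(t)\le tJ(\mu)/8$, and $S_\mu(t)/t\to J(\mu)/8\in[0,\infty]$ as $t\to0$.
\end{lemma}

\begin{proof}
(i) In both cases we express $S_\mu$ through a function $G(\tau)=\inf_u[\mathcal K(u)+\tau\mathcal F(u)]$, with non-negative convex functionals $\mathcal K,\mathcal F$ on a convex set. For $\beta=0$ let $u=\gamma$ be a coupling, $\mathcal K=H(\gamma\|\mu\otimes\mu)$ and $\mathcal F=\frac12\int(x-y)^2\dint\gamma$. Then
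$$
S_\mu(t)=G(1/t)+\tfrac12\log(2\pi t)+\textstyle\int\rho\log\rho .
$$
For $\beta>0$ let $u=(\rho_s,\rho_sv_s)_{0\le s\le1}$ be the density and momentum of a path from $\mu$ to $\mu$, and let $\mathcal K=\frac12\iint v^2\rho$ and $\mathcal F=\frac{\pi^2}6\iint\rho^3$. Rescaling time gives $S_\mu(t)=G(t^2)/t$. The function $G$ is concave, and finite by Lemma \ref{lem:return} (ii). It therefore suffices to prove $G'(\tau-)\le G'(\tau+)$ for $\tau>0$.

Let $u_j^\pm$ be minimizers for the parameters $\tau\pm1/j$, up to an error $j^{-2}$. Using them as competitors at $\tau$, we find
$$
\mathcal F(u_j^+)\le G'(\tau+)+1/j,\qquad\mathcal F(u_j^-)\ge G'(\tau-)-1/j .
$$
The values $\mathcal F(u_j^\pm)$ are bounded and $G$ is continuous, so both sequences are minimizing at $\tau$. Hence, for each of $\mathcal K$ and $\mathcal F$, the mean of the values at $u_j^\pm$ exceeds the value at the midpoint $\bar u_j$ by only $o(1)$.

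For $\beta=0$ this says that $H(u_j^+\|\bar u_j)+H(u_j^-\|\bar u_j)\to0$. By Pinsker's inequality, $u_j^+-u_j^-\to0$ in total variation, and $(x-y)^2$ is uniformly integrable over all couplings. For $\beta>0$, Clarkson's inequality shows that the difference of the two densities tends to zero in $L^3([0,1]\times\R)$. In either case $\mathcal F(u_j^+)-\mathcal F(u_j^-)\to0$, which proves (i).

(ii) Let $\beta=0$ and $\varphi\in C_b(\R)$, and put $v_s:=(\log(g_s*e^\varphi))'$. The heat equation and \eqref{eq:Fisher} give
$$
-\frac{\dint}{\dint s}\int\log(g_s*e^\varphi)\,\dint\mu=-\frac12\int(v_s'+v_s^2)\,\dint\mu\le\frac{J(\mu)}8 .
$$
Integration yields the upper bound. If $\varphi'=v\in C_c^\infty(\R)$, the same identity shows that $\liminf_{t\to0}S_\mu(t)/t\ge-\frac12\int(v'+v^2)\dint\mu$, and we take the supremum over $v$.

For $\beta>0$ the constant path gives the upper bound. Suppose that $S_\mu(t)<Ct$ along a sequence $t\to0$. A path of action less than $Ct$ contains a measure $\mu_s$ with $J(\mu_s)<8C$. By the continuity equation, $|\int\varphi\,\dint(\mu_s-\mu)|\le\sqrt{2C}\,t\,\|\varphi'\|_\infty$ for all test functions $\varphi$. These measures thus converge to $\mu$, and $J(\mu)\le8C$ by weak lower semi-continuity of the $L^3$-norm.
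\end{proof}

For $\beta\le4$ and a slow sequence, we encode the harmonic expansion of $\one_{A_n}$ in the probability measure
$$
\kappa_n:=\sum_{k\ge0}\frac{\|\Pi_k\one_{A_n}\|^2}{\sigma(A_n)}\,\delta_{\frac12+\frac kN}
$$
on the compact space $[\frac12,\infty]$.

\begin{lemma}\label{lem:spectrum}
Suppose that, along a subsequence, $\kappa_n$ satisfies an LDP with speed $N$ and rate function $\mathcal R$. Then
\begin{equation}\label{eq:spectrum}
S_\mu(t)=\min_{1/2\le b<\infty}\big[\mathcal R(b)+\ell(b,t)\big],\qquad t>0 .
\end{equation}
The minimizer $b(t)$ is unique and depends continuously on $t$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:return} (iii), the $\kappa_n$-mean of $q_k(t)$ equals $e^{-NS_\mu(t)+o(N)}$. The convergence in Lemma \ref{lem:eigen} is locally uniform in $b$. Large $b$ contribute negligibly, because $q_k(t)$ decreases in $k$ and $\ell(b,t)\to\infty$ as $b\to\infty$. Varadhan's lemma therefore gives \eqref{eq:spectrum}, and the minimum is attained by lower semi-continuity.

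If $b$ is a minimizer at $t$, then $s\mapsto\mathcal R(b)+\ell(b,s)-S_\mu(s)$ is non-negative and vanishes at $t$. By Lemma \ref{lem:S} (i),
$$
S_\mu'(t)=\partial_t\ell(b,t)=\frac{\sqrt{1+b^2t^2}-1}{t^2}.
$$
This determines $b$ as a continuous function of $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Remark \ref{rmk:rate} we may assume that $\Icone(\mu)<\infty$. Put $a:=(1+c)/2$ and $d:=\lfloor cN/2\rfloor$. Letting $t\to0$ shows that $\mathcal I_c(\mu)\ge0$, and $\mathcal I_c(\mu)$ is finite by Lemma \ref{lem:return} (ii). By a diagonal argument, it suffices to prove the upper bound for $M_n(\delta_n)$ with an arbitrary sequence $\delta_n\to0$.

\medskip\noindent\emph{Step 1: the upper bound for squares.}
Let $\beta\in\{0,1,2,4,8\}$. Lemma \ref{lem:eigen} gives the operator inequality $\Pi_{\le d}\le Q_t/q_d(t)$. For every non-zero $P$ in the range of $\Pi_{\le d}$ it follows that
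$$
\frac{\int_{A_n}P^2\,\dint\sigma}{\int P^2\,\dint\sigma}\le\|\one_{A_n}\Pi_{\le d}\|^2=\|\one_{A_n}\Pi_{\le d}\one_{A_n}\|\le\frac{\|\one_{A_n}Q_t\one_{A_n}\|}{q_d(t)} .
$$
We apply Lemmas \ref{lem:eigen} and \ref{lem:return} (i) and optimize over $t$. Uniformly in $P$, this yields
\begin{equation}\label{eq:squares}
\frac{\int_{A_n}P^2\,\dint\sigma}{\int P^2\,\dint\sigma}\le e^{-N\mathcal I_c(\mu)+o(N)} .
\end{equation}
The bound passes to sums of squares, which settles the upper bound for $\beta=0$.

\medskip\noindent\emph{Step 2: the upper bound for all matrix weights.}
Let $\beta\in\{1,2,4\}$, and let $f$ be a polynomial weight of degree at most $cN$. Let $\bar f(x)$ be the Haar average of $f(U\operatorname{diag}(x)U^*)$ over the orthogonal, unitary or symplectic group. This is a symmetric polynomial weight on $\R^n$ of the same degree. By Weyl's integration formula, the unordered eigenvalues under $\bC_{n,2,f}$ have density proportional to $F:=\bar f\Delta_\beta$ with respect to the uniform distribution $\varsigma$ on the unit sphere of $\R^n$. Identifying $A_n$ with its symmetrization, we get from the Cauchy--Schwarz inequality that
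$$
\bC_{n,2,f}\big(L\in B(\mu,\delta_n)\big)=\frac{\int_{A_n}F\,\dint\varsigma}{\int F\,\dint\varsigma}\le\bigg(\frac{\int_{A_n}\bar f^{\,2}\Delta_{2\beta}\,\dint\varsigma}{\int\bar f^{\,2}\Delta_{2\beta}\,\dint\varsigma}\bigg)^{1/2}\frac{\max F}{\int F\,\dint\varsigma}.
$$
The function $F^2$ is a homogeneous polynomial of degree $O(n^2)$ in $n$ variables. By \eqref{eq:Nik} with $u=\frac12$, the last factor is $e^{O(n\log n)}=e^{o(N)}$. To the bracket we apply \eqref{eq:squares} with $2\beta$ in place of $\beta$. The speed is then $2N$, we have $\deg\bar f\le c(2N)/2$, and $\mathcal I_c$ is unchanged. So the bracket is at most $e^{-2N\mathcal I_c(\mu)+o(N)}$, as required.

\medskip\noindent\emph{Step 3: the lower bound.}
Let $(\delta_n)$ be slow and put $P:=\Pi_{\le d}\one_{A_n}$. Then $\|P\|^2=\langle P,\one_{A_n}\rangle\le\|P\one_{A_n}\|\,\sigma(A_n)^{1/2}$. Regard $P$ as a polynomial on $\En$ and use the sum of squares $P^\sharp$ from \eqref{eq:sharp} as the weight. This gives
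$$
M_n(\delta_n)\ge\frac{\|P\one_{A_n}\|^2}{2\|P\|^2}\ge\frac{\|P\|^2}{2\sigma(A_n)}=\frac12\,\kappa_n\big([\tfrac12,a]\big).
$$
Choose a subsequence that realizes the lower limit of $\frac1N\log\kappa_n([\frac12,a])$ and along which $\kappa_n$ satisfies an LDP, with rate function $\mathcal R$. It remains to show that $\inf_{b<a}\mathcal R(b)\le\mathcal I_c(\mu)$.

Let $c/2\le c'<c$ and $a':=(1+c')/2$. By Lemma \ref{lem:return} (ii) there is a $t_0$, independent of $c'$, such that $S_\mu(t)<\ell(a',t)$ for all $t\ge t_0$. Then $b(t_0)<a'$ by \eqref{eq:spectrum}. Since $b(\cdot)$ is continuous, there are two possibilities. If $b(t)=a'$ for some $t$, then
$$
\mathcal R(a')=S_\mu(t)-\ell(a',t)\le\mathcal I_{c'}(\mu).
$$
Otherwise $b(t)<a'$ for all $t$, and $\mathcal R(b(t))\le S_\mu(t)\le\mathcal I_{c'}(\mu)+\ell(a',t)$, where we let $t\to0$. In both cases $\inf_{b<a}\mathcal R(b)\le\mathcal I_{c'}(\mu)$. Finally, the choice of $t_0$ implies that
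$$
\mathcal I_{c'}(\mu)\le\mathcal I_c(\mu)+(a-a')\arsinh(at_0).
$$
Letting $c'\to c$ completes the proof.
\end{proof}

\section{Application to limit laws: classical and free Fisher information}\label{sec:limits}

We now determine the laws that a weight can make typical. Polynomial weights are even, so $L$ and its reflection always have the same distribution. A limit can therefore be prescribed only up to reflection.

\begin{thm}\label{thm:limits}
Let $p=2$, $\beta\in\{0,1,2,4\}$ and $c>0$. Let $W_n\sim\bW_n$ satisfy $W_n/N\to\alpha\in[0,\infty)$ in probability. For $\mu\in\mathcal M(\R)$ the following are equivalent.
\begin{itemize}
\item[(i)] There are admissible weights $f_n$ with $\deg f_n/N\to c$ such that $\dL(L,\{\mu,\check\mu\})\to0$ in probability under $\bP_{n,2,\bW_n,f_n}$.
\item[(ii)] It holds that
$$
m_2(\mu)\le\frac{1+c}{1+c+2\alpha}\qquad\text{and}\qquad J(\mu)\le(1+c)(1+c+2\alpha).
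$$
\end{itemize}
The weights in \textup{(i)} can always be chosen to be sums of squares.
\end{thm}

We call such laws \emph{attainable}. The cone measure and the uniform distribution both correspond to $\alpha=0$. The proof has two parts. We first identify the zeros of $\mathcal I_c$. Then we raise a probability of order $e^{-o(N)}$ to one that tends to $1$, at a negligible cost in degree. For this we use the wave equation calculus of Cheeger, Gromov and Taylor \cite{CGT}.

\begin{lemma}\label{lem:zero}
We have $\mathcal I_c(\mu)=0$ if and only if $m_2(\mu)\le1$ and $J(\mu)\le(1+c)^2$.
\end{lemma}

\begin{proof}
Put $a:=(1+c)/2$, and note that $\ell(b,t)/t\to b^2/2$ as $t\to0$. If $\mathcal I_c(\mu)=0$, then $m_2(\mu)\le1$ and $S_\mu(t)\le\ell(a,t)$ for all $t$. Lemma \ref{lem:S} (ii) gives $J(\mu)\le4a^2$.

Conversely, assume both bounds. Then $\rho$ is bounded if $\beta=0$ and lies in $L^3$ if $\beta>0$, so $\Icone(\mu)<\infty$. Take $\mathcal R$ as in Lemma \ref{lem:spectrum}. By Lemma \ref{lem:S} (ii),
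$$
\mathcal R(b(t))+\ell(b(t),t)=S_\mu(t)\le a^2t/2 .
$$
Both summands are non-negative and $\ell$ increases in its first argument. Hence $\mathcal R(b(t))\to0$ and $\limsup b(t)\le a$ as $t\to0$. For fixed $s>0$, \eqref{eq:spectrum} gives $S_\mu(s)\le\mathcal R(b(t))+\ell(b(t),s)$. Letting $t\to0$ we obtain $S_\mu(s)\le\ell(a,s)$, so $\mathcal I_c(\mu)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
If $\deg f_n/N\to c$, then $\|X\|_2^2/N\to(1+c)/2$ in probability. The squared radius of a point with law $\bP_{n,2,\bW_n,f_n}$ thus tends to $r^2:=(1+c)/(1+c+2\alpha)$, and its direction has law $\bC_{n,2,f_n}$. A dilation by $r$ multiplies $m_2$ by $r^2$ and $J$ by $r^{-2}$. By \eqref{eq:Levy} it therefore suffices to treat $\bW_n=\delta_0$.

If (i) holds, then by symmetry $\bC_{n,2,f_n}(L\in B(\mu,\delta))\ge\frac12-o(1)$ for every $\delta>0$. Theorem \ref{thm:rate} gives $\mathcal I_{c'}(\mu)=0$ for all $c'>c$, and (ii) follows from Lemma \ref{lem:zero}.

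Assume (ii), so that $\mathcal I_c(\mu)=0$, and fix $\eta\in(0,1)$. We work in $L^2(\bC_{n,2,1})$ on the unit sphere of $\En$, and put $A:=\{L\in B(\mu,\eta)\}$. By Step 3 in the proof of Theorem \ref{thm:rate}, there is a polynomial $P$ of degree at most $cN/2$ with $\|P\|=1$ and $\|P\one_A\|\ge e^{-o(N)}$. Expand $g:=P\one_A/\|P\one_A\|$ into ordinary spherical harmonics, $g=\sum_kg_k$. Since $\langle g,P\rangle\ge e^{-o(N)}$, there is a $k_0\le cN/2$ with $\|g_{k_0}\|\ge e^{-o(N)}$.

Put $\nu_k:=k+\frac D2-1$. The function $u(s)=\sum_k\cos(s\nu_k)g_k$ solves
$$
\partial_s^2u=\Delta_{\textup{S}}u-\big(\tfrac D2-1\big)^2u,\qquad u(0)=g,\qquad\partial_su(0)=0,
$$
where $\Delta_{\textup S}$ is the spherical Laplacian. This equation has propagation speed one, so $u(s)$ vanishes at geodesic distance more than $|s|$ from $A$. Let $j$ be the largest even integer with $j\le\eta^2N/e$. Let $Y$ be a sum of $j$ independent uniform variables on $[-\eta/j,\eta/j]$. Its characteristic function
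$$
\phi(y)=\Big(\frac{\sin(\eta y/j)}{\eta y/j}\Big)^j
$$
is non-negative, and is at most $e^{-j}$ for $|y|\ge\eta N$. Consider
$$
\psi:=2\,\E\big[\cos(\nu_{k_0}Y)\,u(Y)\big]=\sum_k\big(\phi(\nu_k-\nu_{k_0})+\phi(\nu_k+\nu_{k_0})\big)g_k .
$$
As $|Y|\le\eta$, inequality \eqref{eq:Levy} shows that $\psi$ vanishes wherever $\dL(L,\mu)>\eta+\eta^{2/3}$.

Let $\tilde P$ be the part of this sum with $k\le\tilde d:=\lfloor(c/2+\eta)N\rfloor$. The term $k=k_0$ gives $\|\tilde P\|\ge e^{-o(N)}$, while $\|\psi-\tilde P\|\le2e^{-j}$ is exponentially small. By \eqref{eq:sharp}, the sum of squares $f:=\tilde P^\sharp$, of degree $2\tilde d$, satisfies
$$
\bC_{n,2,f}\big(\dL(L,\{\mu,\check\mu\})>\eta+\eta^{2/3}\big)\le\frac{\|\psi-\tilde P\|^2}{\|\tilde P\|^2}\longrightarrow0 .
$$
Letting $\eta=\eta_n$ tend to zero slowly enough yields (i).
\end{proof}

\begin{example}
Let $\mu$ be a Gaussian law if $\beta=0$, or a semicircle law if $\beta>0$, with variance $v$ and $m_2(\mu)\le1$. For the standard law, \eqref{eq:spectrum} and Lemma \ref{lem:return} (ii) give $S_\mu(t)=\ell(\frac12,t)$. By translation and scaling,
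$$
\mathcal I_c(\mu)=\sup_{t>0}\Big[\ell\Big(\frac12,\frac tv\Big)-\ell\Big(\frac{1+c}2,t\Big)\Big],
$$
which vanishes exactly for $v\ge(1+c)^{-2}$. The classical and the free Cram\'er--Rao inequality \cite{Vo} state that the product of the variance and $J$ is at least $1$, with equality only for these laws. For $\alpha=0$ the largest attainable mean is therefore $\sqrt{c(2+c)}/(1+c)$. For $\beta=0$ this agrees with the limit of the largest zero of the Gegenbauer polynomial of degree $cn/2$ used in \cite{KL}.
\end{example}

\begin{example}
Let $\alpha=0$. We ask which degree is needed to make the limit one-sided, that is, supported on $[0,\infty)$.

For $\beta>0$, symmetrizing a one-sided law preserves $m_2$ and divides $J$ by $4$. The free Cram\'er--Rao inequality thus gives $m_2(\mu)J(\mu)\ge4$, with equality only for quarter-circle laws. Hence a one-sided law is attainable if and only if $c\ge1$, that is, if the degree is asymptotically at least the dimension of the matrix space. For $c=1$ the only such law is the quarter-circle law on $[0,2]$.

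For $\beta=0$, apply Heisenberg's inequality in $\R^3$ to the radial function $\sqrt{\rho(s)}/s$. It gives $m_2(\mu)J(\mu)\ge9$, with equality only if this function is Gaussian. So the threshold for sums of squares is $c=2$. There the only one-sided attainable law is the Maxwell law, with density proportional to $s^2e^{-3s^2/2}$.
\end{example}

\begin{rmk}
For $\beta=0$, Theorem \ref{thm:limits} does not extend to absolute values of polynomials. The weight $|x_1\cdots x_n|$ has degree $n$, but under its cone measure $L$ tends to the law with density $|s|e^{-s^2}$, which has infinite Fisher information. We do not know whether, for $\beta=0$, non-negative polynomials attain more laws than sums of squares. For $\beta>0$ the theorem shows that they do not.
\end{rmk}

\end{document}
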